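\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ldim}{\operatorname{Ldim}}

\title{A Residual Momentum Method for Learning under Adaptive Distribution Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classification under adaptive distribution drift. The law of each example may depend arbitrarily on the earlier examples, provided that the risk of every hypothesis changes by at most $\Delta$ per round. For independent examples, the optimal excess risk is of order $(d\Delta)^{1/3}$, where $d$ is the VC dimension. Without independence, the best known bound is $\tilde O((\ell\Delta)^{1/3})$, where $\ell$ is the Littlestone dimension, which is infinite already for thresholds. We propose a method that averages the empirical distribution with momentum and scores candidate hypotheses on the residual between the current average and an earlier one. Its excess risk is $\tilde O((d\Delta)^{1/3}+(\ell\Delta)^{1/2})$, and we prove that this is the optimal rate in terms of $d$, $\ell$ and $\Delta$. The lower bound yields a class of VC dimension two that cannot be learned even when $\Delta=0$. For halfspaces and other semialgebraic families, however, the method attains the rate $\tilde O(\Delta^{1/3})$ of the independent case.
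\end{abstract}

\section{Introduction}
In learning under distribution drift \cite{bartlett,barve}, a learner receives one labeled example per round from a slowly changing distribution. Its performance is measured by the excess risk, that is, the gap between its current error and that of the currently best hypothesis in a class $\cH$. If the examples are independent and their law moves by $\Delta$ per round in total variation, the optimal excess risk is of order $(d\Delta)^{1/3}$, where $d$ is the VC dimension \cite{barve,long}. Total variation charges for changes that no hypothesis can detect. Later work therefore measures drift by the \emph{discrepancy}, the largest change in the risk of a hypothesis. The same rate holds in this weaker distance \cite{mohri}, even when $\Delta$ is unknown \cite{mazzetto}. These results assume independence. In applications such as spam filtering and credit scoring, however, the population reacts to past events and past decisions.

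In this paper, we remove the independence assumption and require only that the \emph{conditional} law of the next example drifts slowly in discrepancy. For total variation this change is harmless, since a window of examples can be coupled with an i.i.d.\ sample. The discrepancy provides no such coupling. Related work treats dependence through mixing conditions \cite{hannekeyang}, or confines an adaptive adversary to a fixed family of feature distributions \cite{blanchard}. Finer measures of drift for weighted empirical risk minimization (ERM) are studied in \cite{huang,brock}.

The closest work is that of Kuznetsov and Mohri \cite{kuznetsov}, who analyze weighted ERM for arbitrary processes using sequential complexities \cite{rakhlin}. For classification, their bounds give excess risk $\tilde O((\ell\Delta)^{1/3})$, where $\ell\ge d$ is the Littlestone dimension and $\tilde O$ hides logarithms. This is vacuous for thresholds, halfspaces and neural networks. As far as we know, it has remained open whether a finite VC dimension suffices, what the optimal rate is, and whether halfspaces can be learned at all. We answer these three questions. First, a finite VC dimension does not suffice, even with zero drift and noiseless labels. Second, the optimal rate over classes with dimensions $d$ and $\ell$ is
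\[
\min\{1,\ (d\Delta)^{1/3}+(\ell\Delta)^{1/2}\}
\]
up to logarithms. Third, every semialgebraic family can be learned at the rate $\tilde O(\Delta^{1/3})$, although weighted ERM fails already for thresholds.

Our momentum average follows that of Wang et al.\ \cite{wang} for risk-averse games. They average empirical distribution functions with momentum, bound the effect of stale samples in Kolmogorov distance, and subtract an earlier estimate as in residual feedback \cite{zhang}. Their drift is adaptive, since it comes from the agents' own updates. They apply concentration within each batch, so their bound does not improve with the number of rounds that are pooled. We use a different subtraction, a form of sample splitting, to make pooling valid: it removes exactly those examples on which a candidate hypothesis depends. The remaining task is to generate a short list that contains a good candidate. The scheme of generating a list and then validating it is due to \cite{hopkins} in the i.i.d.\ setting. One of our lists uses the version-space decompositions of \cite{hlm,ghazi}, and the other uses infinitesimal perturbations from real algebraic geometry \cite{bpr}. The momentum parameter is selected by Lepski's method \cite{lepski}, in the spirit of \cite{mazzetto,huang}.

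Section~\ref{sec:problem} defines the problem and Section~\ref{sec:prelim} collects known tools. Section~\ref{sec:method} presents the method and its analysis. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Problem Definition}\label{sec:problem}
Let $\cX$ be a countable set, such as $\mathbb Q^k$. Countability lets us avoid questions of measurability. Let $\cH\subseteq\{0,1\}^{\cX}$ have VC dimension $1\le d<\infty$ and Littlestone dimension $\ell=\Ldim\cH\le\infty$. Recall that $\ell$ is the smallest worst-case number of mistakes of a deterministic online learner on sequences labeled by a member of $\cH$ \cite{littlestone}. The letters $c,C$ denote positive universal constants.

The examples $Z_t=(x_t,y_t)\in\cX\times\{0,1\}$ form an arbitrary stochastic process. We write $P_t$ for the conditional law of $Z_t$ given $Z_1,\dots,Z_{t-1}$. The risk of a classifier $h$ and the drift at round $t$ are
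\[
L_t(h)=P_t(h(x)\ne y),\quad \Delta_t=\sup_{h\in\cH}|L_{t+1}(h)-L_t(h)|.
\]
We abbreviate $P_t(h(x)\ne g(x))$ by $P_t(h\ne g)$.

\begin{assumption}\label{as:drift}
Almost surely, $\Delta_t\le\Delta$ for all $t$.
\end{assumption}

Before seeing $Z_t$, the learner outputs a classifier $\hat h_t$, with excess risk $\cE_t=L_t(\hat h_t)-\inf_{h\in\cH}L_t(h)$. The optimal excess risk is
\[
\cE^*(\cH,\Delta)=\inf_{\text{learners}}\ \limsup_{t\to\infty}\ \sup_{\text{processes}}\E[\cE_t],
\]
where the processes satisfy Assumption~\ref{as:drift}. Learners may be randomized and may output any classifier. Our learner is deterministic, so its guarantees also cover processes that react to its outputs.

Replacing $\cH$ by its closure under pointwise limits does not change $d$ or $\ell$, which depend only on finite restrictions. By dominated convergence, it does not change $\Delta_t$ or $\inf_hL_t(h)$ either. In the upper bounds we therefore take $\cH$ closed. It is then compact, and each $L_t$ attains its minimum.

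The next assumption is used only where stated, as an alternative to $\ell<\infty$.

\begin{assumption}\label{as:alg}
$\cH$ is the closure of a family $\{h_\theta:\theta\in\mathbb R^k\}$. For each $x$ there are real polynomials $f_{x,1},\dots,f_{x,s}$ in $\theta$, of degree at most $D\ge1$, whose signs in $\{-,0,+\}$ determine $h_\theta(x)$.
\end{assumption}

Affine halfspaces on $\mathbb Q^{k-1}$ satisfy Assumption~\ref{as:alg} with $s=D=1$. For suitable $k,s,D$, so do intersections of a fixed number of halfspaces, polynomial threshold functions, and ReLU classifiers with a fixed architecture; see \cite{goldberg}.

\section{Preliminary Results}\label{sec:prelim}
We first recall three facts from VC theory. They are Sauer's lemma \cite{sauer}, the $\epsilon$-net theorem \cite{haussler}, and the $\epsilon$-approximation theorem \cite{talagrand} applied to the dual class, whose VC dimension is less than $2^{d+1}$ \cite{assouad}.

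\begin{lemma}\label{lem:vc}
Let $m\ge1$.
\begin{enumerate}
\item $\cH$ labels any $m$ points in at most $(m+1)^d$ ways.
\item There is an integer $2\le n\le Cdm\ln(2m)$ with the following property. For every $\sigma:\cX\to\{0,1\}$ and every distribution $Q$ on $\cX$, there are $n$ points such that each $h\in\cH$ agreeing with $\sigma$ on them has $Q(h\ne\sigma)\le1/m$.
\item For every Borel probability measure $\pi$ on $\cH$, there is a probability measure $\tilde\pi$, supported on at most $C2^dm^2$ members of $\cH$, with $|\pi\{h:h(x)=1\}-\tilde\pi\{h:h(x)=1\}|\le1/m$ for all $x$.
\end{enumerate}
\end{lemma}

We also need some algebraic geometry. The first part of the next lemma is in \cite{heintz} and the second is in \cite{bpr}.

\begin{lemma}\label{lem:alg}
Let $K$ be a real closed field and $\bar K=K(\sqrt{-1})$.
\begin{enumerate}
\item An irreducible variety $W\subseteq\bar K^k$ is the zero set of polynomials of degree at most $\deg W$. Its irreducibility, dimension and degree are preserved under extension of $\bar K$. If $f$ has degree at most $D$ and is not constant on $W$, then the irreducible components of $W\cap\{f=0\}$ have dimension less than $\dim W$ and total degree at most $D\deg W$.
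\item The zero set in $K^k$ of polynomials of degree at most $e\ge1$ has at most $(2e)^k$ semialgebraically connected components. Any two points of a component are joined within it by a continuous semialgebraic path.
\end{enumerate}
\end{lemma}

We use freely the transfer principle and the intermediate value theorem for semialgebraic functions over real closed fields \cite{bpr}. The last two lemmas are also known, and we recall their short proofs.

\begin{lemma}\label{lem:mart}
Let $Y_1,\dots,Y_m\in[0,1]$ be adapted, and let $\mu_r$ be the conditional mean of $Y_r$ given the past. With probability at least $1-\gamma$, we have $\sum_r\mu_r\le2\sum_rY_r+2\ln(1/\gamma)$.
\end{lemma}
\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_r(\mu_r/2-Y_r)$ is a supermartingale. Apply Markov's inequality.
\end{proof}

\begin{lemma}[\cite{barve}]\label{lem:bl}
$\cE^*(\cH,\Delta)\ge c\min\{1,(d\Delta)^{1/3}\}$.
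\end{lemma}
\begin{proof}
Fix $t$ and $\epsilon\le1/4$. Draw independent examples with features uniform on $d$ shattered points. At round $r\le t$, give point $i$ the label $1$ with probability $\frac12+\nu_i(\epsilon-(t-r)\Delta)_+$, where $\nu\in\{\pm1\}^d$. The laws of the first $t-1$ examples under two sign vectors differing in one coordinate have Kullback--Leibler divergence at most $C\epsilon^3/(d\Delta)$. For $\epsilon=c\min\{1,(d\Delta)^{1/3}\}$, Assouad's lemma gives $\E[\cE_t]\ge\epsilon/2$ for some $\nu$.
\end{proof}

\section{A Residual Momentum Method}\label{sec:method}
The method creates a list of candidates from a block of examples and scores them on later examples. It would be natural to ask that the list approximate a fixed optimal hypothesis, but an adaptive process can prevent this. We ask for less. The target may move during the block, and each move is charged under the law of the round in which it occurs.

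\begin{definition}\label{def:list}
An \emph{$(N,A)$-list rule} of length $m$ and failure probability $\gamma$ maps $(x_1,\dots,x_m)$ to a nonempty list $\cL\subseteq\cH$ of size at most $N$, with the following property. For every process and every $h_0\in\cH$, with probability at least $1-\gamma$ there exist $h_1,\dots,h_m\in\cH$ such that
\begin{equation}\label{eq:chain}
h_m\in\cL,\qquad \sum_{r=1}^mP_r(h_r\ne h_{r-1})\le\frac Am .
\end{equation}
\end{definition}

The sequence $h_r$ appears only in the analysis and may depend on the unknown laws $P_r$. No bound on the drift is assumed in Definition~\ref{def:list}.

We use the scales $m\in\{1,2,4,\dots,M\}$, where $M=2^{J-1}$. At scale $m$, set $\beta=1-1/m$ and maintain the momentum estimate
\begin{equation}\label{eq:mom}
\bar F^m_t=\beta\bar F^m_{t-1}+(1-\beta)\hat F_t,\qquad \bar F_0^m=0,
\end{equation}
where $\hat F_t$ is the unit mass at $Z_t$. A scale is \emph{active} at round $t$ if $2m<t$. For an active scale, let
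\[
b_m=m\lfloor(t-1)/m\rfloor-m,\qquad a_m=t-1-b_m,
\]
so that $m\le a_m<2m$. The list $\cL_m$ is built from the $m$ examples ending at round $b_m$. Candidates are scored on the residual
\begin{equation}\label{eq:res}
G_m=\frac{\bar F^m_{t-1}-\beta^{a_m}\bar F^m_{b_m}}{1-\beta^{a_m}},
\end{equation}
which is a probability measure on the examples after round $b_m$. Let $R_m(h)=G_m(h(x)\ne y)$. Given $\delta\in(0,1)$, and $(N,A)$-list rules with failure probability $\delta/(2J)$ at every scale, define
\[
\kappa=\ln\frac{4J^2N}{\delta},\qquad u_m=\sqrt{\frac\kappa m},\qquad \varepsilon_m=u_m+\frac Am .
\]
The method is given as Algorithm~\ref{alg}. It does not take $\Delta$ as an input.

\begin{algorithm}[t]
\caption{Learning with residual momentum}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Largest scale $M$, confidence $\delta$, $(N,A)$-list rules.
\FOR{round $t=1,2,\dots$}
\FOR{each active scale $m$}
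\STATE Build $\cL_m$ from $x_{b_m-m+1},\dots,x_{b_m}$
\STATE Form the residual $G_m$ by \eqref{eq:res}
\STATE Choose $g_m\in\arg\min_{g\in\cL_m}R_m(g)$
\ENDFOR
\STATE Let $\hat m$ be the largest active $m$ such that $R_{m'}(g_m)\le R_{m'}(g_{m'})+10\varepsilon_{m'}$ for all scales $m'\le m$
\STATE Output $\hat h_t=g_{\hat m}$ (any hypothesis if $t\le2$)
\STATE Observe $Z_t$ and update \eqref{eq:mom} at every scale
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix $t\ge3$, and let $V_m=\sum_{r=\max\{1,t-3m\}}^{t-1}\Delta_r$ be the recent drift at scale $m$. We first reduce learning to the construction of list rules.

\begin{lemma}\label{lem:oracle}
For every process, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\cE_t\le40\min_{m\text{ active}}(\varepsilon_m+V_m).
\]
\end{lemma}
\begin{proof}
Unrolling \eqref{eq:mom} gives $G_m=\sum_{r=b_m+1}^{t-1}w_r\hat F_r$, where
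\[
w_r=\frac{(1-\beta)\beta^{t-1-r}}{1-\beta^{a_m}}\le\frac2m,\qquad \sum_rw_r=1,
\]
because $\beta^{a_m}\le1/e$. Hence $\sum_rw_r^2\le2/m$. If $g$ is determined by $Z_1,\dots,Z_{b_m}$, the Azuma--Hoeffding inequality shows that $|R_m(g)-\sum_rw_rL_r(g)|>u_m$ with probability at most $2e^{-\kappa}$. For scales $m'\le m$ we have $b_m\le b_{m'}$, so this bound applies at scale $m'$ to every member of $\cL_m$. By a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:valid}
|R_{m'}(g)-L_t(g)|\le u_{m'}+V_{m'}
\end{equation}
for all active $m'\le m$ and all $g\in\cL_m$.

Next, condition on the history before the block of scale $m$, whose first round is $r_0=b_m-m+1>t-3m$. Apply Definition~\ref{def:list} with $h_0$ a minimizer of $L_{r_0}$. A move in \eqref{eq:chain} raises the current risk by at most its cost. Passing from round $r$ to round $r+1$ raises the risk of the current hypothesis by at most $\Delta_r$. Thus $L_t(h_m)\le\min_{\cH}L_{r_0}+A/m+V_m$. Also, $\min_{\cH}L_{r_0}\le\min_{\cH}L_t+V_m$. With probability at least $1-\delta/2$ this holds at all active scales. Combining it with \eqref{eq:valid} gives
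\begin{equation}\label{eq:scale}
L_t(g_m)-\min_{\cH}L_t\le A/m+2u_m+4V_m.
\end{equation}

Let $m^*$ be the largest active scale with $V_m\le\varepsilon_m$. If there is none, then $V_m\ge V_1>\varepsilon_1>1$ for all $m$ and the claim is trivial. Otherwise, monotonicity gives $V_m\le\varepsilon_m$ for all $m\le m^*$. By \eqref{eq:scale}, $g_{m^*}$ has excess risk at most $6\varepsilon_{m^*}$. By \eqref{eq:valid}, for $m'\le m^*$,
\[
R_{m'}(g_{m^*})-R_{m'}(g_{m'})\le6\varepsilon_{m^*}+4\varepsilon_{m'}\le10\varepsilon_{m'}.
\]
Hence $\hat m\ge m^*$. The test passed by $g_{\hat m}$ at scale $m^*$, together with \eqref{eq:valid}, gives $L_t(g_{\hat m})\le L_t(g_{m^*})+14\varepsilon_{m^*}$. Therefore $\cE_t\le20\varepsilon_{m^*}$.

Finally, $\varepsilon_m\ge\varepsilon_{m^*}$ for $m\le m^*$, while $V_m\ge V_{2m^*}>\varepsilon_{2m^*}\ge\varepsilon_{m^*}/2$ for active $m>m^*$.
\end{proof}

Our first list rule separates the roles of the two dimensions. The VC dimension controls the size of the list, and the Littlestone dimension controls only its accuracy.

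\begin{lemma}\label{lem:ldim}
If $\ell<\infty$, then for all $m$ and $\gamma$ there is a list rule with $\ln N\le Cd\ln(2m)$ and $A\le C(\ell\ln(2m)+\ln(1/\gamma))$.
\end{lemma}
\begin{proof}
If $d>m$, then we may take $A\ge m$ and any list of size one. So assume $d\le m$. The integer $n$ of Lemma~\ref{lem:vc} then satisfies $\ln n\le C\ln(2m)$.

For a nonempty closed $U\subseteq\cH$, let $U_{x,y}=\{h\in U:h(x)=y\}$, with $\Ldim\emptyset=-1$. Let $\sigma_U(x)$ be a label $y$ that maximizes $\Ldim U_{x,y}$. Then $\Ldim U_{x,1-\sigma_U(x)}<\Ldim U$ \cite{littlestone}. Give $U$ the weight $n^{\Ldim U}$. Call $U$ \emph{regular} if, for every $n$ points, some member of $U$ agrees with $\sigma_U$ on them.

Singletons are regular. A set that is not regular is the union of at most $n$ sets $U_{x,1-\sigma_U(x)}$, each of smaller dimension. By induction, every $U$ is a finite union of regular sets whose total weight is at most that of $U$.

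If $U$ is regular, Lemma~\ref{lem:vc} gives $\min_{h\in U}Q(h\ne\sigma_U)\le1/m$ for every $Q$. Since $U$ is compact, the minimax theorem \cite{sion} provides a probability measure $\pi_U$ on $U$ with
\begin{equation}\label{eq:proper}
\pi_U\{h:h(x)\ne\sigma_U(x)\}\le1/m\quad\text{for all }x.
\end{equation}

Consider the following online procedure on the examples $(x_r,h_0(x_r))$, with all arbitrary choices fixed in advance. Start from a decomposition of $\cH$ into regular sets. At round $r$, let $\pi_r$ be the mixture of the current measures $\pi_U$ in proportion to the weights, and let $\tilde\pi_r$ be its sparse approximation from Lemma~\ref{lem:vc}. Then replace each $U$ by a regular decomposition of $U_{x_r,h_0(x_r)}$, discarding empty sets.

Let $e_r$ be the fraction of the weight on sets with $\sigma_U(x_r)\ne h_0(x_r)$. Each such set loses at least half of its weight, so the total weight is multiplied by at most $1-e_r/2$. The total is at most $n^\ell$ initially. It is always at least $1$, since $h_0$ is never removed. Hence $\sum_re_r\le2\ell\ln n$. By \eqref{eq:proper}, the variables $Y_r=\tilde\pi_r\{g:g(x_r)\ne h_0(x_r)\}$ satisfy
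\[
\sum_{r=1}^mY_r\le2\ell\ln n+2 .
\]
The measure $\tilde\pi_r$ is determined before round $r$, so the conditional mean of $Y_r$ is $\E_{g\sim\tilde\pi_r}P_r(g\ne h_0)$. By Lemma~\ref{lem:mart}, with probability at least $1-\gamma$ there are a round $r$ and a $g$ in the support of $\tilde\pi_r$ with
\[
P_r(g\ne h_0)\le\frac{4\ell\ln n+4+2\ln(1/\gamma)}m .
\]
The sequence that moves from $h_0$ to $g$ at round $r$ has the required cost.

The procedure depends on $h_0$ only through its labels on $x_1,\dots,x_m$. Let $\cL$ be the union of the supports of $\tilde\pi_1,\dots,\tilde\pi_m$ over all such labelings. Then $g\in\cL$ and $|\cL|\le(m+1)^d\,C2^dm^3$.
\end{proof}

The second list rule moves the target several times. Each move places its parameter on a hypersurface determined by an observed point, which removes one degree of freedom. We stop infinitesimally short of a decision boundary, because the boundary may be shared by points of large total mass.

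\begin{lemma}\label{lem:semi}
Under Assumption~\ref{as:alg}, for all $m$ and $\gamma$ there is a list rule with
\begin{align*}
\ln N&\le C(k\ln(2sm)+k^2\ln D),\\
A&=2(k+2)(k+1+\ln(1/\gamma)).
\end{align*}
\end{lemma}
\begin{proof}
Let $K_0=\mathbb R$. For $1\le j\le k$, let $K_j$ be the real closure of $K_{j-1}(\eta_j)$, where $\eta_j>0$ is smaller than every positive element of $K_{j-1}$. For $\theta\in K_j^k$, the signs of the $f_{x,i}(\theta)$ define a classifier $h_\theta$. By transfer, it agrees on each finite subset of $\cX$ with a classifier that has a real parameter. Since $\cH$ is closed, $h_\theta\in\cH$.

\emph{The list.} We define irreducible varieties, called states, by levels. The state at level $0$ is $\bar K_0^k$. Let $W$ be a state at level $j<k$. Its successors, at level $j+1$, are the irreducible components over $\bar K_{j+1}$ of the sets
\[
W\cap\{f_{x_r,i}=\zeta\},\qquad \zeta\in\{0,\eta_{j+1},-\eta_{j+1}\},
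\]
where $r\le m$, $i\le s$, and $f_{x_r,i}$ is not constant on $W$. By Lemma~\ref{lem:alg}, level $j$ has at most $(3smD)^j$ states, each of dimension at most $k-j$ and degree at most $D^j$.

Taking real and imaginary parts of the defining equations, Lemma~\ref{lem:alg} shows that $W\cap K_j^k$ has at most $(2D^k)^k$ semialgebraically connected components. Fix a base point $\theta^\circ$ in each, depending only on $j$ and $W$. Let $\cL$ consist of all the resulting $h_{\theta^\circ}$. Then
\[
|\cL|\le(k+1)(3smD)^k(2D^k)^k,
\]
which gives the bound on $N$.

\emph{One move.} Suppose the current parameter is $\theta\in W\cap K_j^k$, where $W$ is a state at level $j$. Join $\theta$ to the base point $\theta^\circ$ of its component by a continuous semialgebraic path $\varphi:[0,1]\to W\cap K_j^k$. For $x\in\cX$, let $\tau(x)$ be the infimum of the times $v$ at which some $f_{x,i}(\varphi(v))$ differs in sign from $f_{x,i}(\theta)$. Put $\tau(x)=\infty$ if there is no such time. Otherwise the infimum exists in $K_j$, since the set of these times is semialgebraic.

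We claim that an observed point $x$ allows a move, either to $\theta^\circ$ or into a successor of $W$, that changes labels only on
\[
B_x=\{x':\tau(x')<\tau(x)\}.
\]
If $\tau(x)=\infty$, move to $\theta^\circ$. Otherwise, choose $f=f_{x,i}$ attaining the infimum. Its sign changes along the path, so it is not constant on $W$. In particular $\dim W\ge1$ and $j<k$. If $f(\theta)=0$, then $\theta$ already lies in a successor of $W$, and no label changes.

If $f(\theta)>0$, continuity gives $f(\varphi(\tau(x)))=0$. Extend $\varphi$ to $K_{j+1}$. Since $0<\eta_{j+1}<f(\theta)$, there is $v\in(0,\tau(x))$ in $K_{j+1}$ with $f(\varphi(v))=\eta_{j+1}$. Move to $\varphi(v)$, which lies in a successor of $W$. If $x'\notin B_x$, the signs of all $f_{x',i}\circ\varphi$ are constant on $[0,\tau(x))$ over $K_j$, and hence over $K_{j+1}$. So the label of $x'$ is unchanged. The case $f(\theta)<0$ is symmetric, and the claim follows.

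\emph{Cheap moves are frequent.} Let $P$ be a distribution on $\cX$, let $p\in(0,1]$, and let $S=\{x:P(B_x)\le p\}$. Then $P(S)\ge p$. Otherwise, choose a finite nonempty $T\subseteq\cX\setminus S$ with $P(\cX\setminus T)<p$, and let $x$ minimize $\tau$ on $T$. Then $B_x\subseteq\cX\setminus T$, so $x\in S$, a contradiction.

\emph{The sequence.} Let $p=2(k+1+\ln(1/\gamma))/m$. If $p>1$, then $A/m>1$ and we may move directly to any member of $\cL$. Otherwise, start at level $0$ from a real $\theta$ with $P_1(h_\theta\ne h_0)\le p$. At round $r$, make the move allowed by $x_r$ if $P_r(B_{x_r})\le p$. Stop after a move to a base point. There are at most $k$ moves into successors and one final move, so the total cost is at most $(k+2)p=A/m$.

The path used at round $r$ is determined by the earlier examples. Until we stop, each round therefore produces a move with conditional probability at least $p$. If we have not stopped after $m$ rounds, these probabilities sum to at least $mp>2k+2\ln(1/\gamma)$, while at most $k$ moves have occurred. By Lemma~\ref{lem:mart}, this event has probability at most $\gamma$.
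\end{proof}

We can now state the main upper bounds.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:drift} hold with $0<\Delta\le1/4$. Run Algorithm~\ref{alg} with $M\ge1/\Delta$, and put $\lambda=\ln(2M/\delta)$. For each $t>2M$, the following bounds hold with probability at least $1-\delta$.
\begin{enumerate}
\item If $\ell<\infty$ and the lists of Lemma~\ref{lem:ldim} are used, then
\[
\cE_t\le C\big((d\lambda\Delta)^{1/3}+(\ell\lambda\Delta)^{1/2}\big).
\]
\item If Assumption~\ref{as:alg} holds and the lists of Lemma~\ref{lem:semi} are used, then
\[
\cE_t\le C\big((k\lambda+k\ln s+k^2\ln D)\Delta\big)^{1/3}+Ck\sqrt\Delta.
\]
\end{enumerate}
The same bounds hold for $\cE^*(\cH,\Delta)$ with $\lambda=\ln(1/\Delta)$.
\end{theorem}
\begin{proof}
Let $\rho=\max\{(\kappa\Delta)^{1/3},(A\Delta)^{1/2}\}$. We show that $\cE_t\le320\rho$, which is trivial if $\rho\ge1$. Otherwise $1\le\rho/\Delta\le M$, so there is an active scale $m\in[\rho/\Delta,2\rho/\Delta)$. At this scale $u_m\le\rho$, $A/m\le\rho$ and $V_m\le3m\Delta\le6\rho$, and Lemma~\ref{lem:oracle} gives the claim.

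In case 1, $\kappa\le Cd\lambda$ and $A\le C\ell\lambda$. In case 2, $\kappa\le C(k\lambda+k\ln s+k^2\ln D)$ and $A\le C(k^2+k\lambda)$. The resulting term $(k\lambda\Delta)^{1/2}$ is at most $(k\lambda\Delta)^{1/3}$ unless the bound is trivial. For the last statement, take $\delta=\Delta$ and the smallest admissible $M$, and use $\cE_t\le1$ on the failure event.
\end{proof}

By Theorem~\ref{thm:upper} and Lemma~\ref{lem:bl}, dependence costs only logarithmic factors whenever $\ell\le d^{2/3}\Delta^{-1/3}$. For example, if $d$ is constant and $\ell=\Delta^{-1/3}$, we obtain $\tilde O(\Delta^{1/3})$, whereas \cite{kuznetsov} gives $\tilde O(\Delta^{2/9})$. For affine halfspaces on $\mathbb Q^{k-1}$ and $\Delta\le k^{-4}$,
\[
c(k\Delta)^{1/3}\le\cE^*(\cH,\Delta)\le C\big(k\Delta\ln(1/\Delta)\big)^{1/3}.
\]

\section{Lower Bounds}\label{sec:lower}
We first show that momentum alone is not enough. Minimizing the risk under \eqref{eq:mom}, or under any other fixed weighting of the past, fails even without drift.

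\begin{lemma}\label{lem:erm}
Let $\cH$ be the thresholds $h_\theta(x)=\mathbf 1\{x\ge\theta\}$ on $\mathbb Q$. There is a process with $\Delta=0$ on which ERM with any deterministic probability weights $w_1,\dots,w_{t-1}$ has $\E[\cE_t]\ge0.035$, for every $t\ge2$.
\end{lemma}
\begin{proof}
Maintain an interval, initially $[0,1]$. With probability $0.1$, emit $x=0$ and $y=1$. Otherwise, emit the midpoint with a fair random label, and keep the left half if the label is $1$ and the right half if it is $0$. At all times $L_t(h)=0.45+0.1\cdot\mathbf 1\{h(0)=0\}$, so $\Delta=0$.

The threshold at the current right endpoint errs only on the past examples with $x_r=0$. A threshold with $h(0)=1$ errs exactly on those with $y_r=0$. Thus ERM has excess risk $0.1$ whenever
\[
\Sigma=\sum_rw_r\big(\mathbf 1\{y_r=0\}-\mathbf 1\{x_r=0\}\big)>0.
\]
Since $\Sigma\le1$ and $\E[\Sigma]=0.35$, this has probability at least $0.35$.
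\end{proof}

The next result applies to all learners. It shows that both terms in the first part of Theorem~\ref{thm:upper} are necessary.

\begin{theorem}\label{thm:lower}
The following statements hold.
\begin{enumerate}
\item There is a class of VC dimension two such that, for every learner and every $t$, the supremum of $\E[\cE_t]$ over processes with $\Delta=0$ is at least $1/2$. This holds even when all labels are given by one member of the class.
\item For all integers $\ell\ge d\ge2$, there is a class $\cH$ of VC dimension $d$ and Littlestone dimension at most $\ell$ such that, for all $0<\Delta\le1/4$,
\[
\cE^*(\cH,\Delta)\ge c\min\{1,\ (d\Delta)^{1/3}+(\ell\Delta)^{1/2}\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The class.} Fix $n\ge1$ and a power of two $q_*\ge2$, and let $q_j=q_*^{2^{n-j}}$ for $1\le j\le n$. We build a rooted tree of depth $n$ whose nodes $v$ carry sets $\Omega_v$. The root carries a set $\Omega$ of size $q_1^2$. A node at depth $j-1$, with $j\le n$, carries $q_j^2$ elements, which we identify with the affine plane over the field of order $q_j$. Its children carry the $q_j(q_j+1)$ lines of this plane. For $j<n$, each line has $q_j=q_{j+1}^2$ elements, so the construction can continue.

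The domain consists of the non-root nodes and one extra point $\bot$. For $\omega\in\Omega$, let $h_\omega(x)=\mathbf 1\{\omega\in\Omega_x\}$ and $h_\omega(\bot)=0$. Call this class $\cH_{n,q_*}$.

If one of two nodes is an ancestor of the other, their sets are nested. Otherwise, their sets lie in distinct lines of one plane and share at most one element. In a shattered triple, two of the nodes would have sets that are not nested and share two elements. Hence the VC dimension is at most two.

Consider the online learner that predicts $1$ only when all consistent hypotheses do. It errs only on a positive node that either lies strictly below all earlier positive nodes or is incomparable to one of them. The first case occurs at most $n$ times, and the second identifies $\omega$. Hence $\Ldim\cH_{n,q_*}\le n+1$.

\emph{Laws with identical risks.} Let $v$ be a node whose plane has order $q$, let $\omega\in\Omega_v$, and let $a\in[0,1/2]$. Define a law $P_{v,\omega,a}$, with labels given by $h_\omega$, as follows. Each of the $q+1$ children of $v$ containing $\omega$ has mass $a/(q+1)$. Each of the other $q^2-1$ children has mass $a/(q(q+1))$. These masses total at most $2a$, and the rest is placed on $\bot$.

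The risk of $h_\omega$ is zero. A hypothesis that vanishes on the children of $v$ and on $\bot$ has risk $a$. If $\omega'\in\Omega_v\setminus\{\omega\}$, then $h_{\omega'}$ is positive on one line through $\omega$ and on $q$ other lines. Its risk is therefore
\begin{equation}\label{eq:equal}
a-\frac a{q+1}+q\cdot\frac a{q(q+1)}=a .
\end{equation}
Thus every hypothesis other than $h_\omega$ has risk exactly $a$, whatever the node $v$.

\emph{The process.} Draw $\omega$ uniformly from $\Omega$ and start with $v$ at the root. At round $r$, sample from $P_{v,\omega,a_r}$, where $a_r$ is a deterministic sequence. Call the round \emph{informative} if $x_r\ne\bot$. After each of the first $n-1$ informative rounds, replace $v$ by its child that contains $\omega$ and is parallel or equal to the line $x_r$. For fixed $\omega$, the node $v$ is a function of the past examples, so $P_r=P_{v,\omega,a_r}$.

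We may reveal the successive nodes $v$ to the learner. As long as fewer than $n$ informative rounds have occurred, the posterior of $\omega$ is uniform on $\Omega_v$. Indeed, the probability of $\bot$ does not depend on $\omega$. The likelihood of an informative example together with the next node $v'$ is constant on $\Omega_{v'}$ and zero elsewhere.

Under this posterior, each child $x$ contains $\omega$ with probability $1/q$. The examples $(x,1)$ and $(x,0)$ then have probabilities
\[
\frac a{q(q+1)}\quad\text{and}\quad\Big(1-\frac1q\Big)\frac a{q(q+1)},
\]
where $a=a_r$. Sum the smaller value over the $q(q+1)$ children. Given the learner's information, every classifier has expected excess risk at least
\begin{equation}\label{eq:bayes}
(1-1/q_*)\,a_r .
\end{equation}

\emph{Part 1.} Take the union of the classes $\cH_{n,q_*}$ over all $n$ and $q_*$, on disjoint domains, extending each hypothesis by zero. No hypothesis is positive on two different domains, so the VC dimension is at most two. Two intersecting lines are shattered, so it equals two. Given $t$, run the process with $n=t$ and $a_r=1/2$. By \eqref{eq:equal}, $\Delta=0$. By \eqref{eq:bayes}, some fixed $\omega$ gives $\E[\cE_t]\ge(1-1/q_*)/2$. Let $q_*\to\infty$.

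\emph{Part 2.} Let $n=\ell-1$. Let $\cH$ be the union, in the same sense, of $\cH_{n,2}$ and the class of all labelings of $d$ further points. Its VC dimension is $d$. The online learner above makes at most $\max\{n+1,d\}=\ell$ mistakes on it. Lemma~\ref{lem:bl} gives the first term of the bound.

For the second term, let
\[
w=\big\lfloor\tfrac12\min\{\sqrt{n/\Delta},\,1/\Delta\}\big\rfloor\ge1,
\]
and divide time into epochs of length $2w$. In each epoch, restart the process with an independent $\omega$, and use $a_r=\Delta\min\{r,2w-r\}\le1/2$ in its $r$th round. Assumption~\ref{as:drift} holds by \eqref{eq:equal}, also between epochs because $a_{2w}=0$.

The expected number of informative rounds in an epoch is at most $2\sum_ra_r=2\Delta w^2\le n/2$. By Markov's inequality, with probability at least $1/2$ fewer than $n$ of them precede round $r$. By \eqref{eq:bayes}, the expected excess risk at round $r$ is at least $a_r/4$. At the middle of every epoch this is
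\[
\Delta w/4\ge\tfrac1{16}\min\{1,\sqrt{n\Delta}\}.
\]
For each such time, some fixed choice of the targets attains this bound. Since $n\ge\ell/2$, the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined, up to logarithms, the optimal excess risk under adaptive discrepancy drift in terms of the VC and Littlestone dimensions. The Littlestone dimension cannot be removed in general, but it enters only through the term $(\ell\Delta)^{1/2}$. For semialgebraic families it is not needed, and the exponent $1/3$ of the independent case is recovered. Both upper bounds come from scoring a short list of candidates on the residual of a momentum estimate of the distribution. Our results are statistical, and the lists can be exponentially large in the dimension. It remains open whether the term $k\sqrt\Delta$ is necessary for halfspaces when $\Delta>k^{-4}$, and exactly which classes of infinite Littlestone dimension can be learned.

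\end{document}
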